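# Joint Subspace Search for Finite Sums with Degenerate Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhao, Xu, Yue and Fang showed that a $\mu$-strongly convex quadratic whose Hessian has nuclear norm $\tau$ can be minimized with $\tilde O(\kappa^{1/3})$ gradients, where $\kappa=\tau/\mu$. For an average of $n$ convex terms, their method uses $\tilde O(n+n^{5/6}\kappa^{1/3})$ component gradients. We ask whether the exponent $5/6$ is inherent, and whether every term has to be degenerate.

The optimal exponent is $2/3$ for convex terms, and it is exactly $5/6$ when the terms may be indefinite. We determine both complexities, up to logarithms, for every Schatten exponent $\alpha$. The lower bound covers all randomized algorithms and comes from splitting a Wishart matrix into Gaussian shares. We then show that degeneracy is needed only on average. If $D=\frac1n\sum_i|H_i|$ is the mean absolute Hessian, a new adaptive algorithm uses $\tilde O(n+n^{4/5}(\|D\|_F/\mu)^{2/5})$ component gradients, which is optimal. A Schatten-$\alpha$ bound on $D$ alone gives the same complexity as that bound on every indefinite term if and only if $\alpha\le2$.

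## 1 Introduction

Two kinds of structure let gradient methods beat the $\sqrt{L/\mu}$ barrier. A finite sum permits variance reduction. A rapidly decaying Hessian spectrum permits the leading eigenspace to be learned and handled exactly. Liu et al. [LZX+23] measure this decay by the Schatten-$\alpha$ norm $\tau_\alpha$ of the Hessian. They show that a single $(\alpha,\tau_\alpha)$-degenerate quadratic has gradient complexity $\tilde\Theta((\tau_\alpha/\mu)^{\alpha/(1+2\alpha)})$ in high dimension.

They also combine the two structures. For least squares with normalized data, they extract eigenvectors from mini-batches and obtain $\tilde O(n+n^{5/6}\mu^{-1/3})$ data accesses. The argument applies to any convex quadratic components of bounded trace, and it comes without a lower bound. Two observations suggest that there is more to understand.

- (i) The definition of $\tau_\alpha$ uses absolute values of eigenvalues, so it applies to indefinite components. Convex averages of indefinite quadratics occur in shift-and-invert eigensolvers and in regularized Newton steps for nonconvex losses.
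- (ii) Treating the components separately ignores how they overlap. A small eigenvalue is harmless in a direction used by one component, but it can matter in a direction shared by many.

### 1.1 What We Do

We study two questions.

- (A) *How many component gradients are needed to minimize a finite sum of degenerate quadratics? Is $5/6$ the right exponent for any natural class?*
- (B) *Is it enough for the components to be degenerate on average?*

Theorem 4 answers both. Let $H_i$ be the component Hessians, $D=\frac1n\sum_i|H_i|$, $\kappa=\tau_\alpha/\mu$ and $\gamma=\alpha/(1+2\alpha)$. Up to logarithms and an additive $n$, the optimal complexities are as follows.

| Assumption | Complexity | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| every $H_i\succeq0$ is degenerate | $n(\kappa/n)^\gamma$ | $n^{2/3}\kappa^{1/3}$ | $n^{3/5}\kappa^{2/5}$ |
| every $H_i$ is degenerate | $n(\kappa/\sqrt n)^\gamma$ | $n^{5/6}\kappa^{1/3}$ | $n^{4/5}\kappa^{2/5}$ |
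| only $D$ is degenerate, $\alpha\le2$ | $n(\kappa/\sqrt n)^\gamma$ | $n^{5/6}\kappa^{1/3}$ | $n^{4/5}\kappa^{2/5}$ |

For (A), the difficulty is the lower bound. A Schatten norm charges for every dimension, so a tight instance must force $k$ passes with components of rank $O(k)$. We split a $k\times k$ Wishart matrix into $n$ noisy shares. An integration by parts at each query shows that a constant fraction of all the data must be read.

For (B), the difficulty is the algorithm, since one component may be far larger than $D$. We deflate all components in a common metric, which we learn by a fixed-point iteration. This controls the residuals in a tensor norm that is weaker than the usual variance bound, and we show that this control is enough for acceleration. The algorithm does not need to know $\alpha$ or $\tau_\alpha$.

All results concern quadratics and count oracle calls in exact arithmetic. For the averaged class with $\alpha>2$, we prove that the rate in the table is unattainable, but we do not determine the optimal one.

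## 2 Previous Work

**Part I: Finite Sums.** For convex $L$-smooth components, Katyusha [All17] has complexity $\tilde O(n+\sqrt{nL/\mu})$, matching the high-dimensional lower bound of [WS16]. For nonconvex components, $\tilde O(n+n^{3/4}\sqrt{L/\mu})$ is attainable [GHJ+16, All18]. Zhou and Gu [ZG19] match this for linear-span algorithms under average smoothness. Their hard components are convex, so they cannot separate the first two rows of our table. Peng, Tang and Jia [PTJ26] prove randomized lower bounds for individually smooth nonconvex and PL sums. They also hide a weak signal across many components. Our setting requires the instance to be exactly quadratic and of the smallest possible rank.

**Part II: Spectral Decay and Matrix–Vector Complexity.** The closest work is [LZX+23], from which we take the plan of learning a low-rank part and accelerating on the rest. Related methods for regression appear in [GOS16, AKK+20]. Wishart lower bounds for one matrix are due to Braverman et al. [BHSW20], and Gaussian conditioning under adaptive queries is used in [SER18]. Dereziński, Epperly and Meyer [DEM26] obtain the sharp dependence on accuracy for one matrix. The proof in [BHSW20] uses the fact that the unexplored Schur complement is again Wishart. That property is unavailable when different summands are queried in different directions.

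**Part III: Tools.** Our tensor norm is a real symmetric version of Pisier's operator Hilbert space norm [Pis96]. Analyzing stochastic gradient methods through their action on second-moment matrices is standard; see [DB15]. Our fixed-point iteration is modeled on the contraction argument for Lewis weights [CP15]. Its inner estimator uses randomized telescoping as in [RG15].

## 3 Notations

**Orders.** The letters $c,C$ denote positive universal constants. Tildes hide polylogarithmic factors in $n$, $d$, $1/\epsilon$ and the condition parameter of the bound.

**Matrices.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_\alpha$ for the operator, Frobenius and Schatten-$\alpha$ (quasi-)norms, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values. For symmetric $S$, let $|S|=(S^2)^{1/2}$ and $h(S)=S^2(I+S^2)^{-1}$. For $P,Q\succ0$, the Thompson distance $\mathsf d(P,Q)$ is the least $a\geq 0$ with $e^{-a}P\preceq Q\preceq e^aP$.

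**Soft Rank.** By the Eckart–Young theorem,
$$r(X):=\sum_l\min\{1,\sigma_l(X)^2\}=\min_L\{\operatorname{rank}L+\|X-L\|_F^2\}.$$
Consequently,
$$r(X+L)\le r(X)+\operatorname{rank}L,\qquad r(X+Y)\le2r(X)+2r(Y),\qquad r(X)\le\min\{\|X\|_F^2,\|X\|_1\}.\tag{3.1}$$
Also $\operatorname{tr}h(S)\le r(S)$, and $r(aX)\le a^2r(X)$ for $a\ge1$.

**Tuples.** For symmetric matrices $R=(R_1,\dots,R_n)$, let
$$\Phi_R(X)=\sum_iR_iXR_i,\qquad \rho(R)^2=\max\{\|\Phi_R(X)\|_F:\ X=X^\top,\ \|X\|_F=1\}.$$

## 4 Quadratic Finite-Sum Problems

We minimize over $\mathbb R^d$ the function
$$F(x)=\frac12x^\top Kx+\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac12x^\top H_ix-b_i^\top x.\tag{4.1}$$
All matrices are symmetric. The algorithm knows $K$ and a number $\mu>0$ such that
$$M:=K+\frac1n\sum_iH_i\succeq\mu I.$$
A query $(i,x)$ returns $\nabla f_i(x)$. After $n$ queries at the origin, a query is equivalent to a product $H_ix$.

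An *$\epsilon$-solution* is a point $\hat x$ with $F(\hat x)-\min F\le\epsilon(F(0)-\min F)$. We require success probability $2/3$. For $0\le k\le d$, put
$$D=\frac1n\sum_i|H_i|,\qquad \Delta_k=\Big(\sum_{l>k}\sigma_l(D)^2\Big)^{1/2}.$$

### 4.1 Joint Eigen Extractor

The first stage learns part of every component so that the residuals are jointly small.

> **Theorem 1 (Joint Eigen Extractor).** Given $\nu>0$ and $\delta\in(0,1/2)$, Algorithm 1 returns explicit symmetric matrices $\hat H_1,\dots,\hat H_n$. Let $R_i=(H_i-\hat H_i)/n$, and let $N$ be the number of queries. There is an event $\mathcal G$ of probability at least $1-\delta$ on which $\rho(R)\le\nu$, and
> $$\mathbb E[N\mathbf 1_{\mathcal G}]\le\Lambda\min_{0\le k\le d}\Big\{n(k+1)+\frac{\Delta_k^2}{\nu^2}\Big\},\qquad\Lambda=C\log^6(2nd/\delta).$$

Standard analyses of variance reduction use $\|\sum_iR_i^2\|$, which can be much larger than $\rho(R)^2$. For example, let $R_i=uz_i^\top+z_iu^\top$ with $u,z_1,\dots,z_n$ orthonormal. The two quantities are then $n$ and $\sqrt n$. Our second stage needs only the smaller one.

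> **Theorem 2 (Gradient Complexity for Finite Sums).** There is an algorithm that, with probability at least $2/3$, finds an $\epsilon$-solution of (4.1) using
> $$\tilde O\Big(\min_{0\le k\le d}\Big\{n(k+1)+n^{4/5}\Big(\frac{\Delta_k}{\mu}\Big)^{2/5}\Big\}\Big)$$
> queries. It needs no information about $D$.

### 4.2 Lower Bound

> **Theorem 3 (Lower Bound).** There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $m$ divide $n$, let $k\ge C\log(2n)$ be an integer, and let $d\ge nk/m$. Consider the instances with $K=\mu I$, $\sum_iH_i\succeq0$, and
> $$\operatorname{rank}H_i\le k,\qquad\|H_i\|\le\frac{C\mu k^2n}{\sqrt m},\qquad\operatorname{rank}D\le\frac{nk}m,\qquad\|D\|\le C\mu k^2\sqrt m.$$
> Any randomized algorithm that finds an $\epsilon_0$-solution of each such instance with probability $2/3$ needs at least $cnk$ queries. For $m=1$, this holds even if every $H_i\succeq0$.

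**Remark.** For every $m$, these instances satisfy $n^{4/5}(\|D\|_F/\mu)^{2/5}=O(nk)$, so Theorem 2 is tight on each of these classes. For $m=n$ the dimension can be $k$. This is the smallest possible order, since $n(d+1)$ queries reveal the whole instance.

## 5 Empirical Risk Minimization

We now take $K=\mu I$ and assume $\sum_iH_i\succeq0$. Thus (4.1) is a ridge-regularized convex risk.

> **Theorem 4 (Optimal Rates under Degeneracy).** Let $\alpha\in(0,\infty]$, $\gamma=(2+1/\alpha)^{-1}$, $\kappa=\tau_\alpha/\mu$ and $\epsilon\le\epsilon_0$. The worst-case query complexity is as follows.
>
> a. If $H_i\succeq0$ and $\|H_i\|_\alpha\le\tau_\alpha$ for all $i$, it is $\tilde\Theta(n+n(\kappa/n)^\gamma)$.
>
> b. If $\|H_i\|_\alpha\le\tau_\alpha$ for all $i$, it is $\tilde\Theta(n+n(\kappa/\sqrt n)^\gamma)$.
>
> c. If $\|D\|_\alpha\le\tau_\alpha$ and $\alpha\le2$, it is $\tilde\Theta(n+n(\kappa/\sqrt n)^\gamma)$.
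>
> d. If $\|D\|_\alpha\le\tau_\alpha$ and $\alpha>2$, it is $\tilde\Omega(n+n(\kappa/n^{1/\alpha})^\gamma)$. In particular, the rate in (c) fails.
>
> The upper bounds hold in every dimension. Each lower bound holds once $d$ is at least the stated rate.

**Remark.** The upper bounds in (a) and (b) need only separate deflation of each component. Indeed, the one in (a) is essentially the method of [LZX+23] with batches of size one. The new content is the lower bounds and the upper bound in (c). The lower bounds need components of higher rank, since rank-one components can be recovered with $O(n)$ queries and stored.

## 6 Conclusion

For finite sums of quadratics with bounded nuclear norm, the exponent $5/6$ is optimal when the components may be indefinite, and convexity lowers it to $2/3$. Up to the Frobenius exponent, and no further, a bound on the mean absolute Hessian is as useful as a bound on every component.

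Three questions remain. (A) Is Theorem 4(d) tight? (B) What is the sharp dependence on $\log(1/\epsilon)$? (C) When $\alpha=1$, can the $n^{5/6}$ term be made to depend only on the negative parts of the $H_i$?

## 7 Details of Quadratic Finite-Sum Problems

### 7.1 Subroutines for One Matrix

Let $S$ be a symmetric $d\times d$ matrix accessed through products. Fix a failure probability $\delta'$ and put $\ell=\log(2d/\delta')$.

**Lemma 7.1 (Range).** *Given $\theta>0$, one can compute an orthogonal projector $\Pi$ and the matrix $S\Pi$ so that, with probability $1-\delta'$, we have $\|(I-\Pi)S\|^2\le\theta$, and both the rank of $\Pi$ and the number of products are $O(\ell+r(S/\sqrt\theta))$.*

*Proof.* Start from $s=\lceil C\ell\rceil$ and double $s$ repeatedly. At each stage, let $\Pi$ project onto the range of $S\Omega$, where $\Omega$ is a fresh $d\times2s$ Gaussian matrix. If $2s\ge d$, take $\Pi=I$ and stop. By [HMT11, Corollary 10.9], with probability $1-6e^{-s}$,
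$$\|(I-\Pi)S\|^2\le C\Big(\sigma_{s+1}(S)^2+\frac1s\sum_{l>s}\sigma_l(S)^2\Big).$$
Write $r=r(S/\sqrt\theta)$. If $s>r$, then $\sigma_{s+1}(S)^2<\theta$, and the right side is at most $2C\theta r/s$.

With $O(\ell)$ products, the randomly started power method returns a value between $\frac12\|(I-\Pi)S\|^2$ and $\|(I-\Pi)S\|^2$, except with probability $\delta'/(4d)$ [KW92]. Stop when this value is at most $\theta/2$. By a union bound over the stages, the output is correct and the final $s$ is $O(\ell+r)$. ∎

**Lemma 7.2 (Deflate).** *Let $p=\lceil\log_4(nd)\rceil+2$. With probability $1-\delta'$, using $O(p(\ell+r((2S)^p)))$ products, one can compute a projector $\Pi$, the matrix $S\Pi$, and a symmetric $\hat S$ such that*
$$\|(I-\Pi)S\|\le\tfrac12,\qquad(S-\hat S)^2\preceq4h(S)+I/n.$$
*Moreover, $r((2S)^p)\le4r(S)$. If $\sigma_s(S)\le1/4$, then also $r((2S)^p)\le s$.*

*Proof.* Apply Lemma 7.1 to $S^p$ with $\theta=4^{-p}$. For a unit vector $y$ with $\Pi y=0$, Jensen's inequality gives $\|Sy\|^{2p}\le\|S^py\|^2\le4^{-p}$. This proves the first claim.

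The matrix $N=S^p\Pi S^p$ is known and satisfies $0\preceq S^{2p}-N\preceq4^{-p}I$. Put
$$U=(I+N)^{-1},\qquad V=(I+S^{2p})^{-1},\qquad\hat S=S-USU.$$
Since $I-U$ has rank at most $\operatorname{rank}\Pi$, that many further products determine $\hat S$.

We have $\|U-V\|\le4^{-p}$ and $\|VS\|\le1$. From $S^2\preceq I+S^{2p}\preceq2I+N$ we get $\|SU\|^2\le2$. Hence
$$\|USU-VSV\|=\|(U-V)SU+VS(U-V)\|\le3\cdot4^{-p}.$$
The scalar inequality $x^2/(1+x^{2p})^4\le\min\{x^2,1\}$ gives $(VSV)^2\preceq2h(S)$. Therefore
$$(USU)^2\preceq4h(S)+18\cdot16^{-p}I\preceq4h(S)+I/n.$$

Finally, $r((2S)^p)\le r(2S)\le4r(S)$. If $\sigma_s(S)\le1/4$, then $r((2S)^p)\le s-1+d4^{-p}\le s$. ∎

### 7.2 Proof of Theorem 1

Normalize $B_i=25H_i/(n\nu)$. Fix $k$ for the analysis and put $\Delta=25\Delta_k/\nu$. For a metric $Q\succeq I$, define
$$S_i=Q^{1/2}B_iQ^{1/2},\qquad\Psi(Q)=\sum_iQ^{-1/2}h(S_i)Q^{-1/2},\qquad\mathcal E(Q)=\sum_ir(S_i).$$
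Note that $\Psi(Q)\preceq nI$.

The quantity $\mathcal E(Q)$ measures the cost of deflating all components in the metric $Q$. The matrix $\Psi(Q)$ bounds what remains after deflation. We seek an inexpensive $Q$ with $\Psi(Q)\preceq CQ$.

**Lemma 7.3 (Stability).** *If $\mathsf d(Q,Q')\le a$, then $e^{-a}\Psi(Q)\preceq\Psi(Q')\preceq e^a\Psi(Q)$.*

*Proof.* We have $u^\top h(S)u=\min_{y+z=u}(\|Sy\|^2+\|z\|^2)$. Changing variables gives
$$x^\top\Psi(Q)x=\sum_i\min_{y+z=x}\big(y^\top B_iQB_iy+z^\top Q^{-1}z\big).$$
Both terms change by a factor in $[e^{-a},e^a]$ when $Q$ is replaced by $Q'$. ∎

**Lemma 7.4 (Cost of a Metric).** *For every $Q\succeq I$,*
$$\mathcal E(Q)\le2nk+4\Delta^2+4\Delta\|Q-I\|_F.$$

*Proof.* Let $\Pi$ project onto the complement of the top $k$ eigenvectors of $D$. Put $D_i=\Pi|B_i|\Pi$, so that $\|\sum_iD_i\|_F=\Delta$. Since $-D_i\preceq\Pi B_i\Pi\preceq D_i$, we can write $\Pi B_i\Pi=D_i^{1/2}JD_i^{1/2}$ with $\|J\|\le1$.

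Let $Y=Q^{1/2}D_i^{1/2}$. Then $S_i-YJY^\top$ has rank at most $2k$. Split $Y=Y_1+Y_0$, where $Y_1$ carries the singular values above $1$. The matrix $YJY^\top-Y_0JY_0^\top$ has rank at most $2\operatorname{rank}Y_1$. Hölder's inequality gives $\|Y_0JY_0^\top\|_F^2\le\|Y_0\|_4^4$. Thus
$$r(S_i)\le2k+2\operatorname{rank}Y_1+\|Y_0\|_4^4\le2k+2r(Y^\top Y).$$

Now $Y^\top Y=D_i+D_i^{1/2}(Q-I)D_i^{1/2}$, so (3.1) yields
$$r(S_i)\le2k+4\|D_i\|_F^2+4\operatorname{tr}(D_i(Q-I)).$$
Sum over $i$. Positivity of the $D_i$ gives $\sum_i\|D_i\|_F^2\le\Delta^2$, and Cauchy–Schwarz bounds the last term. ∎

**Lemma 7.5 (Estimate).** *Let $Q\succeq I$, let $w,\eta\in(0,1]$, and put $A=I+w\Psi(Q)$ and $J=\lceil\log_2n\rceil$. One can compute a random matrix $\hat A\succeq I$ such that*
$$\mathbb E\operatorname{tr}(Q(\hat A-I))\le\mathcal E(Q).$$
*On an event of probability at least $1-(n(J+1)+1)\delta'$, we have $\mathsf d(A,\hat A)\le\eta$. The expected number of queries, counted on this event, is $O(n\ell+(J+1)\ell\eta^{-2}\mathcal E(Q))$.*

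*Proof.* Put $\theta=c\eta^2/\ell$. For each $i$ and each $0\le j\le J$, consider a call to Lemma 7.1 on $S_i$ with threshold $\theta2^{-j}$. We regard all these calls as sampled in advance, and execute only those that are needed.

Let $\Pi_{ij}$ project onto the sum of the ranges from calls $0,\dots,j$. Put
$$G_{ij}=I-(I+S_i\Pi_{ij}S_i)^{-1}.$$
Inversion reverses the semidefinite order, so $0\preceq G_{i0}\preceq\dots\preceq G_{iJ}\preceq h(S_i)$ always. If the calls succeed, then also $\|h(S_i)-G_{ij}\|\le\theta2^{-j}$.

Draw independent $\xi_{ij}\sim\mathrm{Bernoulli}(2^{-j})$ and set
$$\hat A=I+wQ^{-1/2}\sum_i\Big(G_{i0}+\sum_{j=1}^J2^j\xi_{ij}(G_{ij}-G_{i,j-1})\Big)Q^{-1/2}.$$
Averaging over $\xi$ turns the inner bracket into $G_{iJ}$. Since $\operatorname{tr}G_{iJ}\le r(S_i)$, the trace bound follows.

Now condition on the outputs of the calls, and suppose that all succeed. The bias of $\hat A$ has norm at most $n\theta2^{-J}\le\theta$. The centered part of $A^{-1/2}\hat AA^{-1/2}$ has the form $\sum_{ij}(2^j\xi_{ij}-1)T_{ij}$, where
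$$T_{ij}\succeq0,\qquad\|2^jT_{ij}\|\le2\theta,\qquad\sum_{ij}T_{ij}\preceq I.$$
Its summands have norm at most $2\theta$, and their total variance is at most $2\theta I$. By the matrix Bernstein inequality [Tro12], its norm exceeds $\eta/4$ with probability at most $2d\exp(-c'\eta^2/\theta)$, for a universal $c'>0$. This is at most $\delta'$ if $c$ is small. Otherwise,
$$(1-\eta/2)A\preceq\hat A\preceq(1+\eta/2)A,$$
which implies $\mathsf d(A,\hat A)\le\eta$.

For $j\ge1$, call $(i,j)$ is needed only if $\xi_{ij'}=1$ for some $j'\ge j$. This has probability at most $2^{1-j}$. The call costs $O(\ell+2^jr(S_i)/\theta)$. Summing over $i$ and $j$ gives the query bound. ∎

> **Algorithm 1: Joint Eigen Extractor**
>
> 1. Set $\eta=1/(1+\log(n+1))$, $t_*=\lceil\eta^{-1}\log n\rceil$, $\delta'=\delta/(2n)^C$ and $Q_0=I$.
> 2. For $t=0,\dots,t_*$, put $w_t=\min\{1,e^{\eta t}/n\}$. Compute an estimate $\hat A_t$ of $A_t=I+w_t\Psi(Q_t)$ by Lemma 7.5, and set $Q_{t+1}=\hat A_t^{\,1-\eta}$.
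> 3. With $Q=Q_{t_*}$, apply Lemma 7.2 to each $S_i=Q^{1/2}B_iQ^{1/2}$.
> 4. Return $\hat H_i=\frac{n\nu}{25}Q^{-1/2}\hat S_iQ^{-1/2}$.

*Proof of Theorem 1.* Let $\mathcal G_t$ be the event that rounds $0,\dots,t-1$ succeed. Let $\mathcal G$ be the event that all rounds and Step 3 succeed. A union bound gives $\mathbb P(\mathcal G)\ge1-\delta$. Every $Q_t$ satisfies $Q_t\succeq I$.

**The metric moves slowly.** Since $I\preceq A_0\preceq2I$, a successful first round gives $\mathsf d(Q_1,Q_0)\le3$. The map $X\mapsto X^{1-\eta}$ is operator monotone, so it contracts $\mathsf d$ by the factor $1-\eta$. On $\mathcal G_{t+1}$, Lemma 7.3 therefore gives
$$\mathsf d(Q_{t+1},Q_t)\le(1-\eta)\big(\mathsf d(Q_t,Q_{t-1})+3\eta\big).$$
Here one $\eta$ accounts for the change in $w_t$, and two account for estimation. By induction, $\mathsf d(Q_{t+1},Q_t)\le3$.

Also $\hat A_t\preceq e(n+1)I=e^{1/\eta}I$, so $\hat A_t\preceq eQ_{t+1}$. It follows that
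$$A_t\preceq e^2Q_{t+1}\preceq e^5Q_t.\tag{7.1}$$

**The metric stays inexpensive.** On $\mathcal G_{t+1}$, the positive semidefinite matrix $Q_{t+1}-I$ is dominated by both $\hat A_t-I$ and $e^3Q_t$. Hence
$$\|Q_{t+1}-I\|_F^2\le e^3\operatorname{tr}(Q_t(\hat A_t-I)).$$
Let $z_t^2=\mathbb E[\|Q_t-I\|_F^2\mathbf 1_{\mathcal G_t}]$. Lemmas 7.4 and 7.5 give
$$z_{t+1}^2\le e^3(2nk+4\Delta^2+4\Delta z_t)\le C(nk+\Delta^2)+z_t^2/2.$$
Since $z_0=0$, we get $z_t^2=O(nk+\Delta^2)$ for all $t$. Lemma 7.4 then gives $\mathbb E[\mathcal E(Q_t)\mathbf 1_{\mathcal G_t}]=O(nk+\Delta^2)$.

There are $O(\log^2(2n))$ rounds. Adding the costs in Lemmas 7.5 and 7.2 proves the query bound for every $k$.

**The residuals are small.** We have $w_{t_*}=1$. On $\mathcal G$, Lemma 7.2 and (7.1) give
$$\Phi_R(Q)=\frac{\nu^2}{625}\sum_iQ^{-1/2}(S_i-\hat S_i)^2Q^{-1/2}\preceq\frac{\nu^2}{625}\big(4\Psi(Q)+I\big)\preceq\frac{4e^5}{625}\nu^2Q\preceq\nu^2Q.$$
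Any symmetric $X$ lies between $-aQ$ and $aQ$ for some $a$. The map $\Phi_R$ preserves order, so $\Phi_R^j(X)$ lies between $\pm a\nu^{2j}Q$ for all $j$. Thus every eigenvalue of $\Phi_R$ on symmetric matrices has modulus at most $\nu^2$. Since $\Phi_R$ is self-adjoint for the Frobenius inner product, $\rho(R)\le\nu$. ∎

### 7.3 Proof of Theorem 2

We use the accelerated proximal point theorem of [FGKS15] in the following form. Let $F$ be $\mu$-strongly convex and let $\nu\ge2\mu$. Suppose that, for any center $z$, a randomized routine reduces the optimality gap of $F(x)+\frac\nu2\|x-z\|^2$ in expectation by a factor $C(\nu/\mu)^{3/2}$, relative to the gap at $z$. Then $O(\sqrt{\nu/\mu}\log(1/\epsilon))$ calls reduce the expected gap of $F$ by a factor $1/\epsilon$.

**Lemma 7.6 (Solver).** *Given $\hat H_i$ with $\rho(R)\le\nu$ and $\nu\ge2\mu$, one can find an $\epsilon$-solution with probability $9/10$ using $\tilde O(n\sqrt{\nu/\mu})$ queries.*

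*Proof.* Put $\bar R=\sum_iR_i$ and $\theta=\sqrt n\,\nu$. For a unit vector $v$,
$$\sum_i(v^\top R_iv)^2=\langle vv^\top,\Phi_R(vv^\top)\rangle\le\nu^2.$$
Cauchy–Schwarz gives $\|\bar R\|\le\theta$. The matrix $\hat M=K+\frac1n\sum_i\hat H_i=M-\bar R$ is known. Thus $P=\hat M+2\theta I$ is known and satisfies $M+\theta I\preceq P\preceq M+3\theta I$.

In the variable $y=P^{1/2}x$, every proximal subproblem has Hessian
$$S=P^{-1/2}(M+\nu I)P^{-1/2},\qquad sI\preceq S\preceq I,\qquad s=\frac1{3\sqrt n}.$$
For a uniform index $i$, let $\Xi_i=P^{-1/2}(nR_i-\bar R)P^{-1/2}$. It has mean zero, and a product with $S+\Xi_i$ costs one query. For $X\succeq0$,
$$0\preceq\mathbb E\,\Xi_iX\Xi_i\preceq nP^{-1/2}\Phi_R(P^{-1/2}XP^{-1/2})P^{-1/2}.$$
Since $P\succeq\theta I$, it follows that
$$\|\mathbb E\,\Xi_iX\Xi_i\|_F\le n\nu^2\theta^{-2}\|X\|_F=\|X\|_F.\tag{7.2}$$

Run SVRG [JZ13] with step $\zeta=s/8$. An epoch computes the full gradient $g$ at $y_0$ and then iterates
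$$y_{t+1}=y_t-\zeta\big(g+(S+\Xi_{i_t})(y_t-y_0)\big).$$
The error $u_t=y_t-y^*$ satisfies $u_{t+1}=(I-\zeta S)u_t-\zeta\Xi_{i_t}(u_t-u_0)$.

We track $a_t=\|\mathbb E\,u_tu_t^\top\|_F$, where the expectation includes the earlier epochs on this subproblem. Cross terms have mean zero, and $(u_t-u_0)(u_t-u_0)^\top\preceq2u_tu_t^\top+2u_0u_0^\top$. By (7.2),
$$a_{t+1}\le(1-\zeta s)^2a_t+2\zeta^2(a_t+a_0)\le(1-\zeta s)a_t+2\zeta^2a_0.$$
Since $\zeta s=1/(72n)$, an epoch of $144n$ steps gives $a_{144n}\le(e^{-2}+1/4)a_0\le a_0/2$.

Start each epoch from the last iterate of the previous one. After $j$ epochs,
$$\mathbb E\|u\|^2\le\sqrt d\,\|\mathbb E\,uu^\top\|_F\le\sqrt d\,2^{-j}\|u_{\rm init}\|^2.$$
The expected relative gap is therefore at most $3\sqrt{nd}\,2^{-j}$, and $O(\log(nd\nu/\mu))$ epochs implement the required routine. Apply [FGKS15] with accuracy $\epsilon/10$, followed by Markov's inequality. ∎

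*Proof of Theorem 2.* For $j=0,1,\dots$, run Algorithm 1 with $\nu_j=2\mu4^j$ and $\delta=1/(40d)$. Abort the run if it exceeds $20\Lambda n2^j$ queries. Apply Lemma 7.6 to the first run that finishes.

Let $j_*$ be the least $j$ such that $\min_k\{n(k+1)+\Delta_k^2/\nu_j^2\}\le n2^j$. Taking $k=d$ shows that $j_*\le d$. So the good events of runs $0,\dots,j_*$ all hold with probability at least $19/20$. By Markov's inequality, run $j_*$ is both good and aborted with probability at most $1/20$. Hence, with probability at least $4/5$, we obtain an $\epsilon$-solution using $\tilde O(n2^{j_*})$ queries.

For any $k$, the condition defining $j_*$ holds once $2^j\ge2(k+1)$ and $2^{5j}\ge\Delta_k^2/(2n\mu^2)$. This gives the stated bound. ∎

### 7.4 Proof of Theorem 3

Let $W$ be a $k\times k$ Wishart matrix with $k+3$ degrees of freedom. With respect to its upper-triangular entries, its density on $W\succ0$ is
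$$\frac{\det(W)\,e^{-\operatorname{tr}W/2}}{2^{k(k+3)/2}\,\pi^{k(k-1)/4}\prod_{l=1}^k\Gamma((l+3)/2)}.\tag{7.3}$$
We use two standard facts [Mui82, Chapter 3]. First, $\mathbb EW^{-1}=I/2$. Second, the reciprocal of an $l\times l$ principal minor of $W^{-1}$ is distributed as a product of independent variables $\chi^2_4,\dots,\chi^2_{l+3}$.

A *Gaussian symmetric matrix of variance $v$* will mean a centered Gaussian with covariance $v$ times the identity for the Frobenius inner product.

**Lemma 7.7 (Wishart Estimates).**

*(a) The relative entropy of $W$ with respect to a Gaussian symmetric matrix of variance $k$ is at most $Ck^2$.*

*(b) For a universal $c_1>0$, we have $\|(W+I/k)^{-1}e_1\|\ge2c_1\sqrt k$ with probability at least $0.95$.*

*Proof.* (a) The numerator of (7.3) is at most $1$. By Stirling's formula, the log-density is at most $-\frac{k^2}4\log k+Ck^2$. The negative Gaussian log-density is at most
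$$\frac{k(k+1)}4\log(2\pi k)+\frac{\|W\|_F^2}{2k}.$$
Add the two bounds and use $\mathbb E\|W\|_F^2=O(k^3)$.

(b) Shift $W$ by $tI$ in (7.3), and expand the determinant in principal minors:
$$\mathbb P(W\succ tI)=e^{-kt/2}\,\mathbb E\det(I+tW^{-1})=e^{-kt/2}\sum_{l=0}^k\binom kl\frac{t^l}{(l+1)!}\le e^{-kt/2+2\sqrt{kt}}.$$
So $\lambda_{\min}(W)\le C/k$ with probability $0.99$. The corresponding unit eigenvector $v$ is uniform up to sign, so $|v_1|\ge c/\sqrt k$ with probability $0.99$. Finally,
$$\|(W+I/k)^{-1}e_1\|\ge\frac{|v_1|}{\lambda_{\min}(W)+1/k}.\qquad∎$$

**The hard distribution.** Partition $[n]$ into $q=n/m$ groups $I_1,\dots,I_q$ of size $m$. Under a reference law $\mathbb P_0$, let $X_1,\dots,X_n$ be independent $k\times k$ Gaussian symmetric matrices of variance $k/m$. The sums $W_j=\sum_{i\in I_j}X_i$ have variance $k$ and are independent of the centered shares $X_i-W_j/m$.

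Define $\mathbb P$ by giving the $W_j$ independent laws (7.3), while keeping the law of the centered shares and their independence from the sums. Lemma 7.7(a) gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le Cqk^2.\tag{7.4}$$
The density of $\mathbb P$ is
$$p(X)\propto\prod_j\mathbf 1_{W_j\succ0}\det(W_j)\exp\Big(-\frac12\operatorname{tr}W_j-\frac m{2k}\sum_{i\in I_j}\|X_i\|_F^2+\frac1{2k}\|W_j\|_F^2\Big).$$
Therefore, for $i\in I_j$,
$$\nabla_{X_i}\log p=W_j^{-1}-\frac12I-\frac mkX_i+\frac1kW_j.\tag{7.5}$$

The next lemma says that few queries cannot locate directions in which the $W_j$ are nearly singular.

**Lemma 7.8.** *Suppose an algorithm makes at most $T-n$ adaptive queries $(i,v)\mapsto X_iv$, where $T\le nk$, and outputs unit vectors $u_1,\dots,u_q$. Then, under $\mathbb P$,*
$$\mathbb E\sum_ju_j^\top W_j^{-1}u_j\le Cqk\sqrt{T/(nk)}.$$

*Proof.* Fix the algorithm's randomness. Append the $n$ queries $X_iu_j$ for $i\in I_j$. Orthogonalize each query against the earlier ones to the same component, replace redundant queries by fresh ones, and pad the sequence. We may then assume that there are exactly $T$ queries $(i_t,v_t)$, that the queries to each component are orthonormal, and that for $i\in I_j$ their span contains $u_j$. Let $j_t$ be the group of $i_t$. Then
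$$m\sum_ju_j^\top W_j^{-1}u_j\le\sum_{t=1}^Tv_t^\top W_{j_t}^{-1}v_t.\tag{7.6}$$

Let $E_t$ be the tuple with $v_tv_t^\top$ in position $i_t$ and zeros elsewhere. Put
$$\xi_t=\langle E_t,X\rangle=v_t^\top X_{i_t}v_t,\qquad X^\perp=X-\xi_tE_t.$$

Under $\mathbb P_0$, condition on the first $t-1$ answers. By induction on $t$, the projection of $X$ onto the subspace $\{Y:Y_{i_s}v_s=0\text{ for }s<t\}$ is still a centered isotropic Gaussian, and the complementary projection is known. The unit vector $E_t$ lies in this subspace. Hence $\xi_t\sim\mathcal N(0,k/m)$, independently of the past and of $X^\perp$. Since answer $t$ determines $\xi_t$, we get $\sum_t\xi_t\sim\mathcal N(0,Tk/m)$ under $\mathbb P_0$.

It also follows that under $\mathbb P$, given the past and $X^\perp$, the variable $\xi_t$ has density proportional to $s\mapsto p(X^\perp+sE_t)$. This function is smooth on a half-line $(s_0,\infty)$ and zero outside it. It tends to zero at $s_0$, because of the determinant factor, and it tends to zero at infinity. Its derivative therefore integrates to zero. The gradient (7.5) is integrable, since $\mathbb E\operatorname{tr}W_j^{-1}=k/2$. Thus
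$$\mathbb E\big[v_t^\top(\nabla_{X_{i_t}}\log p)\,v_t\big]=0.$$
Sum over $t$ and use $W_j\succeq0$ in (7.5):
$$\mathbb E\sum_tv_t^\top W_{j_t}^{-1}v_t\le\frac T2+\frac mk\,\mathbb E\sum_t\xi_t.\tag{7.7}$$

For $\lambda>0$, the entropy inequality gives
$$\lambda\,\mathbb E\sum_t\xi_t\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^{\lambda\sum_t\xi_t}=\mathrm{KL}(\mathbb P\|\mathbb P_0)+\frac{\lambda^2Tk}{2m}.$$
Optimizing over $\lambda$ and using (7.4), we obtain
$$\frac mk\,\mathbb E\sum_t\xi_t\le C\,\frac mk\sqrt{\frac{Tk}m\,qk^2}=C\sqrt{Tnk}.$$
Since $T\le\sqrt{Tnk}$, the lemma follows from (7.6) and (7.7). ∎

*Proof of Theorem 3.* Divide the first $qk$ coordinates into $q$ blocks. For $i\in I_j$, let $H_i$ equal $n\mu kX_i$ on block $j$ and zero elsewhere. Let every $b_i$ equal $\mu ke_1$ on each block and zero elsewhere. Block $j$ of $M$ is then $\mu k(W_j+I/k)$, and
$$x_j^*=(W_j+I/k)^{-1}e_1.$$
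One product with $X_i$ simulates a gradient query to $f_i$.

Standard Gaussian norm bounds give $\|W_j\|\le Ck$ and $\|X_i-W_j/m\|\le Ck/\sqrt m$ for all indices, with probability $1-Cne^{-k}\ge0.99$. On this event $\|X_i\|\le Ck/\sqrt m$, so the instance belongs to the stated class. If $m=1$, each $X_i$ equals some $W_j$ and is positive definite.

Suppose an algorithm uses at most $cnk$ queries and outputs $\hat x$. Let $u_j=\hat x_j/\|\hat x_j\|$, choosing any unit vector if $\hat x_j=0$. Define
$$Z=\sum_ju_j^\top W_j^{-1}u_j,\qquad V=\sum_je_1^\top(W_j+I/k)^{-1}e_1.$$
We take the constant in the hypothesis large enough that $k\ge1/c$, so Lemma 7.8 applies with $T\le2cnk$. Each of the following holds with probability at least $0.9$:
$$Z\le C\sqrt c\,qk,\qquad V\le5q,\qquad\sum_j\|x_j^*\|\ge c_1q\sqrt k.\tag{7.8}$$
The first two follow from Markov's inequality. The third follows by applying Markov's inequality to the number of blocks that fail Lemma 7.7(b).

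If $\hat x$ is an $\epsilon_0$-solution with $\epsilon_0\le1$, then
$$\sum_j(\hat x_j-x_j^*)^\top(W_j+I/k)(\hat x_j-x_j^*)\le\epsilon_0V.$$
This implies $\sum_j\hat x_j^\top W_j\hat x_j\le4V$ and $\sum_j\|\hat x_j-x_j^*\|^2\le\epsilon_0kV$. Cauchy–Schwarz gives $\|\hat x_j\|^2\le(u_j^\top W_j^{-1}u_j)(\hat x_j^\top W_j\hat x_j)$. Hence, on the event (7.8),
$$c_1q\sqrt k\le\sum_j\|\hat x_j\|+\sum_j\|\hat x_j-x_j^*\|\le2\sqrt{ZV}+\sqrt{\epsilon_0qkV}\le C\big(c^{1/4}+\epsilon_0^{1/2}\big)q\sqrt k.$$
This is false for small enough universal $c$ and $\epsilon_0$. The algorithm therefore succeeds with probability at most $0.3$ under $\mathbb P$. An algorithm that is correct on the class would succeed with probability at least $0.99\cdot2/3$, a contradiction. ∎

## 8 Details of Empirical Risk Minimization

*Proof of Theorem 4.*

**Upper bounds in (a) and (b).** Fix an integer $s\ge1$. If $s>d$, we read the whole instance with $O(ns)$ queries. Otherwise, put $\sigma=\tau_\alpha s^{-1/\alpha}$, so that $\sigma_s(H_i)\le\sigma$. Apply Lemma 7.2 to each $H_i/(4\sigma)$ with $\delta'=1/(10n)$. With $\tilde O(ns)$ queries, this gives projectors $\Pi_i$ and products $H_i\Pi_i$ such that $\|(I-\Pi_i)H_i\|\le2\sigma$.

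For (b), take $\hat H_i=H_i-(I-\Pi_i)H_i(I-\Pi_i)$. Then $\rho(R)^2\le\sum_i\|R_i\|^2\le4\sigma^2/n$. Choose $s=\lceil(\kappa/\sqrt n)^\gamma\rceil$, which gives $\sigma/\sqrt n\le\mu s^2$. Lemma 7.6 with $\nu=2\mu s^2$ finishes in $\tilde O(ns)$ queries.

For (a), take the Nyström approximation $\hat H_i=H_i\Pi_i(\Pi_iH_i\Pi_i)^+\Pi_iH_i\succeq0$. It satisfies
$$x^\top(H_i-\hat H_i)x=\min_y\,(x-\Pi_iy)^\top H_i(x-\Pi_iy),$$
so $0\preceq H_i-\hat H_i\preceq2\sigma I$. Move $\frac1{2n}\sum_ix^\top\hat H_ix$ into the known regularizer.

For convex $L$-smooth components and a known $\mu$-strongly convex regularizer, Katyusha needs $O((n+\sqrt{nL/\mu})\log(1/\epsilon))$ queries for expected relative error $\epsilon$ [All17]. Here $L=2\sigma$. The choice $s=\lceil(\kappa/n)^\gamma\rceil$ gives $\sigma\le n\mu s^2$, so the total is $\tilde O(ns)$.

**Upper bound in (c).** Let $s=\lceil(\kappa/\sqrt n)^\gamma\rceil$, and again assume $s\le d$. Since $\alpha\le2$,
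$$\Delta_{s-1}^2\le\sigma_s(D)^{2-\alpha}\tau_\alpha^\alpha\le\tau_\alpha^2s^{1-2/\alpha}\le\mu^2ns^5.$$
Theorem 2 with $k=s-1$ gives $\tilde O(ns)$.

**Lower bounds.** At least $n/3$ queries are always needed. To see this, take all $H_i=0$, set $b_{i_*}=\pm e_1$ for a uniformly random index and sign, and set the other $b_i$ to zero. No point is an $\epsilon_0$-solution for both signs. Thus $T$ queries succeed with probability at most $\frac12+\frac T{2n}$.

The instances of Theorem 3 satisfy the following bounds.

- With $m=1$, we have $H_i\succeq0$, $\|H_i\|_\alpha\le C\mu nk^{1/\gamma}$ and $\|D\|_\alpha\le C\mu n^{1/\alpha}k^{1/\gamma}$. These serve for (a) and (d).
- With $m=n$, both $\|H_i\|_\alpha$ and $\|D\|_\alpha$ are at most $C\mu\sqrt n\,k^{1/\gamma}$. These serve for (b) and (c).

In each case, choose the largest integer $k\geq 0$ for which the relevant bound is at most $\tau_\alpha$. If $k\ge C\log(2n)$, Theorem 3 gives the claimed rate with no logarithmic loss. Otherwise, the claimed rate is $O(n\log(2n))$, and the bound $n/3$ suffices. ∎
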